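# A COMPOSITE GRADIENT METHOD FOR CONSISTENT CONVEX CONSTRAINTS WHICH COMPETES WITH ALL WEIGHTS AT ONCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The object of this article is to free the composite gradient method from the choice of its weights. Hart and Motzkin [10] improve an approximate solution of a system by a weighted sum of Newton-Raphson corrections, one for each equation. They find the best common factor for given weights, leave the weights themselves arbitrary, and name inequalities as a next step. The speed of the method depends heavily on the weights, and for inequalities the good weights change from point to point.

We consider a consistent system

$$(1.1)\qquad A_jx\in C_j\qquad(j=1,\dots,k),$$

where $A_j$ is a matrix and $C_j$ is a closed convex set onto which one can project. Linear inequalities are the principal case. Let $r_j(x)$ be the distance from $A_jx$ to $C_j$. Call weights $w_j\ge0$ *admissible* if $\sum w_jA_j'A_j\preceq I$; any weights become admissible after multiplication by a common factor. Suppose that a solution is known to lie within distance $\rho$ of the starting point. For one admissible $w$, fixed in advance, $T$ accelerated composite steps reduce $(\sum w_jr_j^2)^{1/2}$ to $O(\rho/T)$.

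We construct a single sequence $x_T$ for which

$$(1.2)\qquad \Big(\sum_j w_jr_j^2(x_T)\Big)^{1/2}\le C L^{5/2}\,\frac{\rho}{T}\qquad\text{for all admissible }w\text{ simultaneously.}$$

Here $C$ is an absolute constant and $L$ is of the order of the logarithm of the total number of rows. The constraints enter symmetrically. The method is randomized, but chance affects only its cost, and (1.2) always holds. A step uses two projections onto each $C_j$ and, on the average, $O(L^4)$ *products*. A product is one multiplication of a vector by the stacked matrix $A$ of the $A_j$, or by its transpose $A'$.

In § 2 we introduce a condition number $\kappa$ in which the weights may depend on the point. For linear inequalities it is, within the factor $\sqrt{\pi/2}$, the best Hoffman condition number over all absolute norms on the residuals. It can remain bounded while the condition number for every weighted $l_p$ norm grows as a power of $k$. Sections 3 and 4 describe the method. In § 5 we prove (1.2), allowing also a convex objective when a bound for its multipliers is given. We deduce that, if $\kappa$ is finite, (1.1) is solved with a geometric rate at an expected cost of $O(\kappa L^{13/2})$ products per binary digit. The exponent of $\kappa$ cannot be lowered.

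Section 6 treats programs with linear equations as constraints, including linear and convex quadratic programs in standard form. If an error bound with a given constant holds for *some* unknown weights, the method attains the corresponding geometric rate, up to a power of $L$. Section 7 gives a local theorem for nonlinear equations and inequalities, at a solution which is isolated for the linearized system.

Weighted sums of projections go back to Cimmino [6]. They were applied to linear inequalities in [3] and to (1.1) in [4]. For fixed weights, restarted acceleration gives a rate governed by the corresponding constant of Hoffman [11]; see [18]. For the maximum norm of the residuals, smoothing [19] gives the rate $1/T$ up to a logarithm, and for that particular norm still fewer products suffice [13]. For programs, the closest results concern the primal-dual method of Chambolle and Pock [5], its diagonal preconditioning by explicit formulas [21], and its restarted form [2]. In each of these bounds the weights, or the norm, are chosen beforehand.

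The closest work on unknown weights is that of Jambulapati, Li, Musco, Shiragur, Sidford and Tian [12]. For linear *equations* of full column rank they compute nearly optimal fixed weights with about $\kappa_0^3$ products, where $\kappa_0\ge\kappa$ is the least ratio of extreme singular values obtainable by scaling the rows. They ask whether such costs can be reduced to that of a solver which is given the best scaling. For the task of solving the system, this is a special case of our Theorem 5.2. For inequalities, the example in § 2 shows that fixed weights with a condition number near $\kappa$ need not exist, so that our bound cannot be reached by first computing good weights. Methods which learn a diagonal preconditioner in smooth minimization [9], [16] have bounds containing a power of the dimension.

Several ingredients have earlier sources. Weights are chosen afresh at each step, without acceleration, in [14]. The gradual raising of weights in § 3 comes from algorithms for packing problems [1], and the test by a random vector multiplied by a matrix power is used in robust statistics [8]. Exponential potentials on a range of scales are familiar in online learning [15]. The new point is the accounting of §§ 4 and 5, by which roughly computed weights may change completely at every step without destroying the acceleration.

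We work in exact real arithmetic. The numerical constants are large, and no claim is made about practical speed. Inconsistent systems, and rescaling of the unknowns, are not treated.

**2. A fundamental norm for the residuals.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $w(J)=\sum_{j\in J}w_j$. Let $A$ have $N$ rows, and put

$$L=\lceil\log(64N)\rceil .$$

We suppose that the constraints have been scaled so that $1\le\|A_j\|\le2$. Let

$$M(w)=\sum_j w_jA_j'A_j,\qquad W=\{w\ge0:\ M(w)\preceq I\}.$$

Then $w_j\le1$ for $w\in W$. For a vector $r$ with $k$ components define

$$(2.1)\qquad [r]=\max_{w\in W}\Big(\sum_j w_jr_j^2\Big)^{1/2}.$$

This is a norm, and $[r]\le\|r\|$. By the Cauchy inequality its dual norm satisfies

$$(2.2)\qquad [\lambda]^*\le\Big(\sum_j\lambda_j^2/w_j\Big)^{1/2}\qquad\text{for every positive }w\in W.$$

Let $\Psi$ be the set of solutions of (1.1), assumed to be neither empty nor the whole space. Define

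$$(2.3)\qquad \kappa=\sup_{x\notin\Psi}\frac{\operatorname{dist}(x,\Psi)}{[r(x)]}.$$

Since $r_j(x)\le\|A_j(x-x^*)\|$ for $x^*\in\Psi$, we have $\kappa\ge1$. Neither $[r(x)]$ nor $\kappa$ changes when the constraints are rescaled. The method will not evaluate either of them.

For the rest of this section let each $A_j$ be a single row $a_j'$, so that (1.1) consists of linear equations and inequalities. Then $\kappa$ is finite [11]. A norm $\|r\|_X$ is *absolute* if it depends only on the $|r_j|$; it is then monotone in them. Put

$$\|A\|_X=\max_{\|x\|=1}\|Ax\|_X,\qquad \kappa_X=\|A\|_X\,\sup_{x\notin\Psi}\frac{\operatorname{dist}(x,\Psi)}{\|r(x)\|_X}.$$

The following is a form of the little Grothendieck inequality [20].

LEMMA 2.1. *If the $A_j$ are single rows, then $\|r\|_X\le\sqrt{\pi/2}\,\|A\|_X\,[r]$ for every absolute norm and every $r$. Consequently*

$$\inf_X\kappa_X\le\kappa\le\sqrt{\pi/2}\,\inf_X\kappa_X .$$

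*Proof.* The set $W$ has strictly feasible points. By semidefinite duality there is thus a $Y\succeq0$ with $\operatorname{tr}Y=[r]^2$ and $a_j'Ya_j\ge r_j^2$ for all $j$. Let $\zeta$ be a centered Gaussian vector with covariance $Y$. Then $\mathbb E|a_j'\zeta|\ge\sqrt{2/\pi}\,|r_j|$. Monotonicity and convexity give

$$\sqrt{2/\pi}\,\|r\|_X\le\mathbb E\|A\zeta\|_X\le\|A\|_X\,\mathbb E\|\zeta\|\le\|A\|_X[r].$$

This proves the first assertion and the upper bound for $\kappa$. The lower bound holds because (2.1) is itself an absolute norm, with $[Ax]\le\|x\|$.

NOTE 2.1. In each of $m\ge4$ mutually orthogonal planes, take the $m$ inequalities, with unit normals, which define a regular $m$-gon. Thus $k=m^2$. Weight 1 on a most violated inequality in each plane is admissible, and shows that $\kappa\le1/\cos(\pi/m)\le\sqrt2$.

Now let $\|r\|_X=\|(c_jr_j)\|_p$, with any $c_j>0$ and $1\le p\le\infty$. In each polygon choose a side with least $c_j$, and let $c$ be the greatest of these $m$ coefficients. Consider the point whose components lie at a small distance $\epsilon$ outside the midpoints of these sides. Its distance from $\Psi$ is $\epsilon\sqrt m$, while $\|r\|_X\le c\,\epsilon\, m^{1/p}$.

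In one plane all coefficients are at least $c$. The squared inner products of a unit vector in that plane with the normals sum to $m/2$, so at least $m/3$ of them are at least $1/4$. Hence $\|A\|_X\ge c\,m^{1/p}/6$, and $\kappa_X\ge k^{1/4}/6$.

**3. Selection of the weights.** Suppose that weights $u_j\ge0$ are proposed, for which $M(u)$ may be very large. We wish to reduce some of them, but only on a set to which no admissible weights could give more than the total that remains.

Let $U_0=\{j:u_j>1/k\}$. For $i=0,1,\dots,2L^2-1$ perform the following round. Put

$$\omega^i_j=\min\{u_j,\ 1,\ e^{i/(2L)}/k\}\quad(j\in U_i),\qquad \omega^i_j=0\quad(j\notin U_i),\qquad M_i=M(\omega^i).$$

With new independent standard Gaussian vectors $\zeta_j$, compute

$$(3.1)\qquad v=M_i^{L-1}\sum_j(\omega_j^i)^{1/2}A_j'\zeta_j,\qquad c_j=\|A_jv\|^2/\|v\|^2,$$

where $c_j=0$ if $v=0$. Let $\theta$ be the least positive value among the $c_j$, $j\in U_i$, such that

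$$(3.2)\qquad \theta\,\omega^i(\{j:c_j\ge\theta\})\ge1 .$$

Put $J_i=\{j\in U_i:c_j\ge\theta\}$, or $J_i=\emptyset$ if there is no such value, and let $U_{i+1}=U_i\setminus J_i$.

At the end, for $j\in U_0$, let $\omega_j=\omega_j^i$, where $i$ is the last round with $j\in U_i$. For $j\notin U_0$ let $\omega_j=u_j$. Let $J$ be the union of the sets $J_i$ and of the set of remaining indices with $u_j>1$.

LEMMA 3.1. *The procedure uses $O(L^3)$ products. Its result always satisfies*

$$(3.3)\qquad \omega_j=u_j\quad(j\notin J),\qquad 1/k\le\omega_j\le u_j\quad(j\in J),$$

$$(3.4)\qquad w(J)\le\omega(J)\quad\text{for all }w\in W.$$

*Moreover*

$$(3.5)\qquad \mathbb E\,\|M(\omega)\|\le14000\,L^2 .$$

*Proof.* 1. There are $2L^2$ rounds of $O(L)$ products each. In the last round $e^{i/(2L)}\ge k$, and (3.3) follows from the definitions. For $w\in W$ and $J_i\ne\emptyset$,

$$\theta\,w(J_i)\le\sum_jw_jc_j\le1\le\theta\,\omega(J_i).$$

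On the part of $J$ outside the $J_i$ we have $\omega_j=1\ge w_j$. This proves (3.4).

2. Fix a round. For $\tau>0$, the set $\{j\in U_{i+1}:c_j\ge\tau\}$ has $\omega^i$-weight at most $1/\tau$. Indeed, if it is not empty, the least $c_j$ on it fails (3.2). Its weight is also at most $k$, and $c_j\le4$. Hence

$$(3.6)\qquad \sum_{j\in U_{i+1}}\omega^i_jc_j\le\int_0^4\min(k,1/\tau)\,d\tau=1+\log4k\le L .$$

3. Write $q=2L$, $M=M_i$ and $B=\sum_{j\in U_{i+1}}\omega_j^iA_j'A_j$. In this part expectations are conditional on the earlier rounds. The vector $v$ has covariance $M^{q-1}$. Put

$$m_j=\mathbb E\|A_jv\|^2=\operatorname{tr}(A_jM^{q-1}A_j'),$$

so that $\sum_j\omega_j^im_j=\operatorname{tr}M^q$.

We have $0\preceq B\preceq M$. If $b$ is a unit eigenvector of $B$ with eigenvalue $\beta$, Jensen's inequality gives $b'M^{q-1}b\ge(b'Mb)^{q-1}\ge\beta^{q-1}$. Therefore

$$(3.7)\qquad \operatorname{tr}B^q\le\operatorname{tr}(BM^{q-1})=\sum_{j\in U_{i+1}}\omega^i_jm_j .$$

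If a centered Gaussian vector $Z$ has covariance eigenvalues $\gamma_l$ with sum 1, then

$$\mathbb P(\|Z\|^2<1/300)\le e^{1/2}\,\mathbb E\,e^{-150\|Z\|^2}=e^{1/2}\prod_l(1+300\gamma_l)^{-1/2}\le(e/301)^{1/2}<\tfrac1{10}.$$

Thus each event $m_j>300\|A_jv\|^2$ has probability at most $1/10$. Separate the indices for which this event occurs in (3.7), and apply (3.6) to the others. We obtain

$$\mathbb E\operatorname{tr}B^q\le300L\operatorname{tr}M^{q-1}+\tfrac1{10}\operatorname{tr}M^q .$$

For $\gamma\ge0$ we have $3000L\gamma^{q-1}\le\gamma^q+(3000L)^q$, and $M$ has rank at most $N$. With $H=N(3000L)^q$ it follows that

$$\mathbb E\operatorname{tr}B^q\le\tfrac15\operatorname{tr}M^q+\tfrac1{10}H .$$

4. Since $M_{i+1}\preceq e^{1/q}B$, we have $\operatorname{tr}M_{i+1}^q\le e\operatorname{tr}B^q$. Also $M_0\preceq4I$ and $3e/10<1$. By induction, $\mathbb E\operatorname{tr}M_i^q\le H$ for all $i$, whence

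$$\mathbb E\|M_i\|\le H^{1/q}\le3000\,e^{1/2}L\le5000L .$$

A weight grows by at most the factor $e$ in $q$ rounds, and the indices outside $U_0$ contribute at most $4I$. Thus

$$M(\omega)\preceq4I+e\,(M_0+M_q+\dots+M_{(L-1)q}),$$

which gives (3.5).

**4. Description of the method.** Let $g$ be a closed proper convex function, to be minimized subject to (1.1). For the mere solution of (1.1), take $g=0$. Let a starting point $z_0$ and a number $\rho>0$ be given. Put

$$\Lambda=2^{17}L^3,\qquad \delta=1/(64k).$$

We use $4L$ *scales* $\sigma$, namely $2^i\rho/\sqrt k$ for $0\le i\le4L-2$, and $\infty$. To these belong the increasing convex functions of $s\ge0$

$$(4.1)\qquad h_\sigma(s)=\delta\sigma^2\big(e^{s/\sigma}-1-s/\sigma\big),\qquad h_\infty(s)=\delta s^2/2 .$$

Each pair $(j,\sigma)$ is either *live* or *discarded*. At first all are live. The method produces points $z_t$, and its approximations are the means

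$$x_t=(z_1+\dots+z_t)/t,\qquad x_0=z_0 .$$

Step $t$, for $t=0,1,\dots$, is as follows.

(a) Put

$$\xi=\frac{tx_t+z_t}{t+1},\qquad s_j=t\,r_j(x_t),\qquad \tilde s_j=(t+1)\,r_j(\xi).$$

Let $\pi_j$ be the projection of $A_j\xi$ onto $C_j$. Let $\nu_j=(A_j\xi-\pi_j)/r_j(\xi)$, or $\nu_j=0$ if $r_j(\xi)=0$.

(b) For each scale $\sigma$, apply § 3 to the weights $u_j=h_\sigma''(\tilde s_j)$ if $(j,\sigma)$ is live, and $u_j=0$ otherwise. Call the result $\omega_{j\sigma}$, $J_\sigma$. Note that $J_\infty=\emptyset$, since $\delta<1/k$. Put $\bar\omega_j=\sum_\sigma\omega_{j\sigma}$.

(c) Define

$$\varphi_{j\sigma}=\begin{cases}h_\sigma'(\tilde s_j)&\text{if }(j,\sigma)\text{ is live and }j\notin J_\sigma,\\ \sigma\omega_{j\sigma}/4&\text{if }j\in J_\sigma\text{ and }\tilde s_j-s_j\ge\sigma,\\ 0&\text{otherwise,}\end{cases}$$

and put $p_j=\sum_\sigma\varphi_{j\sigma}$ and $G=\sum_jp_jA_j'\nu_j$. Let $z_{t+1}$ minimize

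$$(4.2)\qquad g(z)+G'z+2\Lambda\|z-z_t\|^2 .$$

(d) With $d=z_{t+1}-z_t$, test whether

$$(4.3)\qquad \sum_j\bar\omega_j\|A_jd\|^2\le\Lambda\|d\|^2 .$$

If not, return to (b), with new random vectors.

(e) Discard the pairs $(j,\sigma)$ with $j\in J_\sigma$, and those with $\|A_jd\|>\sigma$.

NOTE 4.1. If $g=0$, the step is

$$z_{t+1}=z_t+\frac1{4\Lambda}\sum_j\eta_j\,\Delta_j\xi,\qquad \Delta_j\xi=A_j'(\pi_j-A_j\xi),$$

where $\eta_j=p_j/r_j(\xi)\ge0$ and satisfied constraints are omitted. For a normalized linear equation, or a violated linear inequality, $\Delta_j\xi$ is the Newton-Raphson gradient correction of [10]. Thus each step adds one composite correction, evaluated at an averaged point. For linear equations, with the scale $\infty$ alone, the recursion is that of [5].

LEMMA 4.1. *Conditionally on the past, a step makes at most two attempts on the average. It therefore uses an expected number $O(L^4)$ of products. The accepted weights satisfy $\mathbb E\|M(\bar\omega)\|\le\Lambda$.*

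*Proof.* By (3.5), in each attempt $\mathbb E\|M(\bar\omega)\|\le56000L^3\le\Lambda/2$. Hence (4.3) holds with probability at least $1/2$. The attempts are independent and identically distributed, so conditioning on acceptance at most doubles the expectation.

**5. The convex case.** We first record three properties of the functions (4.1).

LEMMA 5.1. *Let $h=h_\sigma$ and $s\ge0$.*

(i) *$h'(s)^2\le2h(s)h''(s)$.*

(ii) *If $\sigma$ is finite and $h''(s)\ge1/k$, then $s>\sigma$ and $h(s-\sigma)\ge\sigma^2h''(s)/4$. In particular, $h(s)\ge\sigma^2/4$ for $s\ge L\sigma$.*

(iii) *If $\|a\|\le\sigma$, and $\nu$ is a unit vector or $s=0$, then*

$$h(\|s\nu+a\|)\le h(s)+h'(s)\,\nu'a+\tfrac32h''(s)\|a\|^2 .$$

*Proof.* The case $\sigma=\infty$ is immediate. Otherwise put $\tau=s/\sigma$, so that $h''(s)=\delta e^\tau$. Then (i) reduces to $\tau\le\sinh\tau$.

In (ii) we have $e^\tau\ge64$, and

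$$\frac{h(s-\sigma)}{\sigma^2h''(s)}=e^{-1}-\tau e^{-\tau}>\tfrac14 .$$

If $\tau\ge L$, then $h''(s)\ge1$, which gives the last assertion of (ii).

For (iii), the function $h(\|y\|)$ is twice continuously differentiable. The eigenvalues of its Hessian are $h''(\|y\|)$ and $h'(\|y\|)/\|y\|\le h''(\|y\|)$. On the segment from $s\nu$ to $s\nu+a$ these are at most $e\,h''(s)$, and Taylor's formula applies.

Before step $t$, define

$$E_t=\sum_{(j,\sigma)\text{ live}}h_\sigma\big(t\,r_j(x_t)\big),\qquad P_t=\max_{w\in W}\sum_{(j,\sigma)\text{ discarded}}w_j\sigma^2,\qquad \Phi_t=E_t+\tfrac18P_t .$$

No pair $(j,\infty)$ is ever discarded, and $\Phi_0=0$. The quantity $P_t$ measures how much the discarded pairs could matter to any admissible weights. With the data of the accepted attempt in step $t$, define the affine function

$$\ell_t(x)=\sum_jp_j\,\nu_j'(A_jx-\pi_j).$$

Its gradient is $G$. By the characteristic property of projections,

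$$(5.1)\qquad \nu_j'(A_jx-\pi_j)\le r_j(x)\quad\text{for all }x,\text{ with equality at }x=\xi .$$

In particular $\ell_t\le0$ on $\Psi$.

LEMMA 5.2. *For every $T\ge1$ and every $x$ with $g(x)$ finite,*

$$(5.2)\qquad \Phi_T+2\Lambda\|z_T-x\|^2+T\big(g(x_T)-g(x)\big)\le2\Lambda\|z_0-x\|^2+\sum_{t<T}\ell_t(x).$$

*Proof.* 1. Consider step $t$. Call a live pair *ordinary* if $j\notin J_\sigma$, and put

$$\tilde E=\sum_{\text{ordinary}}h_\sigma(\tilde s_j),\qquad Q=\sum_{\sigma<\infty}\ \sum_{j\in J_\sigma}\sigma^2\omega_{j\sigma}.$$

For an ordinary pair, convexity gives

$$h_\sigma(\tilde s_j)\le h_\sigma(s_j)+\varphi_{j\sigma}(\tilde s_j-s_j).$$

If $j\in J_\sigma$, the pair is live by (3.3), and we claim that

$$\sigma^2\omega_{j\sigma}/4\le h_\sigma(s_j)+\varphi_{j\sigma}(\tilde s_j-s_j).$$

When $\tilde s_j-s_j\ge\sigma$, the second term on the right suffices. Otherwise $\varphi_{j\sigma}=0$ and $s_j>\tilde s_j-\sigma$. Since $h''_\sigma(\tilde s_j)\ge\omega_{j\sigma}\ge1/k$, the first term then suffices, by Lemma 5.1(ii).

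From (5.1) and $(t+1)\xi=tx_t+z_t$ we get $\tilde s_j-s_j\le\nu_j'(A_jz_t-\pi_j)$. As $\varphi_{j\sigma}\ge0$, summation over the live pairs yields

$$(5.3)\qquad \tilde E+Q/4\le E_t+\ell_t(z_t).$$

2. Put $d_j=A_jd$. Since $(t+1)x_{t+1}=(t+1)\xi+d$, we have

$$(t+1)\,r_j(x_{t+1})\le\|\tilde s_j\nu_j+d_j\| .$$

For an ordinary pair $\omega_{j\sigma}=h''_\sigma(\tilde s_j)$. Consider the expression

$$h_\sigma(\tilde s_j)+\varphi_{j\sigma}\nu_j'd_j+\tfrac32\omega_{j\sigma}\|d_j\|^2 .$$

It is nonnegative by Lemma 5.1(i). If the pair survives (e), then $\|d_j\|\le\sigma$, and by Lemma 5.1(iii) the expression bounds the contribution of the pair to $E_{t+1}$. For $j\in J_\sigma$, the bound $0\le\varphi_{j\sigma}\le\sigma\omega_{j\sigma}/4$ gives

$$0\le\sigma^2\omega_{j\sigma}/8+\varphi_{j\sigma}\nu_j'd_j+\tfrac32\omega_{j\sigma}\|d_j\|^2 .$$

Adding, and using (4.3), we find

$$(5.4)\qquad E_{t+1}\le\tilde E+Q/8+G'd+\tfrac32\Lambda\|d\|^2 .$$

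3. Let $w\in W$. By (3.4), the pairs with $j\in J_\sigma$ add at most $Q$ to the sum defining $P_t$. Because the scales double, the other pairs discarded in (e) add at most

$$\sum_jw_j\sum_{\sigma<\|d_j\|}\sigma^2\le\tfrac43\sum_jw_j\|d_j\|^2\le\tfrac43\|d\|^2 .$$

Thus $P_{t+1}\le P_t+Q+\frac43\|d\|^2$. With (5.3) and (5.4), this gives

$$\Phi_{t+1}\le\Phi_t+\ell_t(z_{t+1})+2\Lambda\|d\|^2 .$$

4. The strong convexity of (4.2) gives

$$g(z_{t+1})+\ell_t(z_{t+1})+2\Lambda\|d\|^2+2\Lambda\|z_{t+1}-x\|^2\le g(x)+\ell_t(x)+2\Lambda\|z_t-x\|^2 .$$

Add the last two inequalities, sum over $t<T$, and use $Tg(x_T)\le\sum_{t<T} g(z_{t+1})$. The result is (5.2).

THEOREM 5.1. *Let $x^*\in\Psi$, with $g(x^*)$ finite, and let $\lambda\ge0$ be such that*

$$(5.5)\qquad g(x)+\sum_j\lambda_jr_j(x)\ge g(x^*)\quad\text{for all }x.$$

*Suppose that $\|z_0-x^*\|\le\rho$ and $[\lambda]^*\le\rho$. Then, for every $T\ge1$ and whatever the random draws,*

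$$(5.6)\qquad [r(x_T)]\le\frac{14L\sqrt\Lambda\,\rho}{T},\qquad |g(x_T)-g(x^*)|\le\frac{2\Lambda\rho^2}{T},$$

$$(5.7)\qquad \Phi_T\le6\Lambda\rho^2,\qquad \|z_T-x^*\|\le2\rho,\qquad\|x_T-x^*\|\le2\rho .$$

*If $g=0$, one may take $\lambda=0$, and the only hypothesis is $\operatorname{dist}(z_0,\Psi)\le\rho$.*

*Proof.* 1. Put $s=T\,r(x_T)$. Apply (5.2) with $x=x^*$. Since $\ell_t(x^*)\le0$, condition (5.5) gives

$$(5.8)\qquad \Phi_T+2\Lambda\|z_T-x^*\|^2\le2\Lambda\rho^2+\rho[s].$$

The pairs $(j,\infty)$ show that $\Phi_T\ge\delta\|s\|^2/2$. Since $[s]\le\|s\|$, we obtain the crude bound

$$\|s\|\le2\rho/\delta+2\rho\sqrt{\Lambda/\delta}\le6000\,L^{3/2}k\rho .$$

Let $\bar\sigma=2^{4L-2}\rho/\sqrt k$ be the largest finite scale. From $16^L\ge2^Le^{2L}\ge2^L(64k)^2$ it follows that $s_j\le2L\bar\sigma$ for all $j$.

2. Fix $w\in W$. The indices with $s_j<L\rho/\sqrt k$ contribute at most $L^2\rho^2$ to $\sum w_js_j^2$. For any other $j$, part 1 provides a finite scale with $L\sigma\le s_j\le2L\sigma$. If $(j,\sigma)$ is live, it contributes at least $\sigma^2/4\ge w_j\sigma^2/8$ to $E_T$, by Lemma 5.1(ii). If it is discarded, it contributes $w_j\sigma^2$ to the sum defining $P_T$. Summing over $j$ and maximizing over $w$, we get

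$$(5.9)\qquad [s]^2\le32L^2\Phi_T+L^2\rho^2 .$$

3. By (5.9),

$$\rho[s]\le\frac{[s]^2}{64L^2}+16L^2\rho^2\le\tfrac12\Phi_T+\Lambda\rho^2 .$$

Hence (5.8) gives $\frac12\Phi_T+2\Lambda\|z_T-x^*\|^2\le3\Lambda\rho^2$. This holds for every $T$, and proves (5.7). Now (5.9) gives $[s]\le14L\sqrt\Lambda\,\rho$. Finally, $T(g(x_T)-g(x^*))$ is at most $2\Lambda\rho^2$ by (5.2), and at least $-\rho[s]\ge-2\Lambda\rho^2$ by (5.5). This proves (5.6).

The first inequality of (5.6) is (1.2). Lemma 2.1 gives it the following form.

COROLLARY 5.1. *For a consistent system of linear equations and inequalities, with $g=0$ and $\operatorname{dist}(z_0,\Psi)\le\rho$, the same point $x_T$ satisfies*

$$\|r(x_T)\|_X\le18L\sqrt\Lambda\;\|A\|_X\,\frac{\rho}{T}$$

*for every absolute norm $\|\cdot\|_X$.*

NOTE 5.1. If $x^*$ is a constrained minimum with Lagrange multipliers $y_j$, then (5.5) holds with $\lambda_j=\|y_j\|$. By (2.2), it is enough that $\sum\|y_j\|^2/w_j\le\rho^2$ for some positive admissible $w$, which may be chosen with knowledge of the multipliers. If the available bound for $[\lambda]^*$ is another number $\rho'$, apply the method to $(\rho/\rho')g$. The error in $g$ is then at most $2\Lambda\rho\rho'/T$.

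THEOREM 5.2. *Suppose that (1.1) is consistent and that $\kappa\le K<\infty$. Given $x^{(0)}\notin\Psi$, put*

$$\rho_m=2^{-m}K\|r(x^{(0)})\|,\qquad T=\lceil28KL\sqrt\Lambda\,\rceil .$$

*Let $x^{(m+1)}$ be the point $x_T$ obtained with $g=0$, $z_0=x^{(m)}$ and $\rho=\rho_m$. Then $x^{(m)}$ converges to a solution $\hat x$, and*

$$\|x^{(m)}-\hat x\|\le6\rho_m .$$

*Each of these cycles uses $O(KL^{5/2})$ projections onto each $C_j$ and an expected number $O(KL^{13/2})$ of products.*

*Proof.* By (2.3), $\operatorname{dist}(x^{(0)},\Psi)\le\rho_0$. If $\operatorname{dist}(x^{(m)},\Psi)\le\rho_m$, then (2.3) and (5.6) give $\operatorname{dist}(x^{(m+1)},\Psi)\le\rho_m/2$, while (5.7) gives $\|x^{(m+1)}-x^{(m)}\|\le3\rho_m$. The convergence follows. The cost is given by Lemma 4.1.

NOTE 5.2. A bound for $\kappa$ need not be known. Let $0<\epsilon\le1/2$. For $K=1,2,4,\dots$, run $\lceil\log_2(2K\sqrt k/\epsilon)\rceil$ cycles from $x^{(0)}$, and stop as soon as $\|r(x)\|\le\epsilon\|r(x^{(0)})\|$. Since $\|r(x)\|\le2\sqrt k\operatorname{dist}(x,\Psi)$, this happens at the latest for the first $K\ge\kappa$. The expected number of products is

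$$O\big(\kappa\,L^{13/2}\log(k\kappa/\epsilon)\big).$$

NOTE 5.3. The exponent of $\kappa$ is the best possible. Any randomized method which reduces the residual by the factor $\epsilon$ with probability $5/6$, for all square linear systems with $\|A\|\,\|A^{-1}\|\le K$, needs $\Omega(K\log(1/\epsilon))$ products [7, Theorem 1.1]. The hard systems may be taken of dimension polynomial in $K$ and $1/\epsilon$; see also [23]. For them $\kappa\le K$. Our normalization costs only $O(L)$ further products, since products with Gaussian vectors estimate all the row lengths closely enough with high probability.

**6. Geometric convergence for programs.** Consider the problem

$$(6.1)\qquad \text{minimize } g(x)\quad\text{subject to}\quad Ax=b,$$

with one constraint for each row, normalized as in § 2. A linear program in standard form has $g(x)=c'x$ for $x\ge0$ and $g(x)=\infty$ elsewhere; (4.2) is then minimized by taking positive parts. Let

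$$\mathcal L(x,y)=g(x)+y'(Ax-b),$$

and suppose that the set $Z$ of saddle points of $\mathcal L$ is not empty.

For positive $w\in W$, let $\operatorname{dist}_w$ refer to the norm $(\|x\|^2+\sum y_j^2/w_j)^{1/2}$. Measure the failure of the optimality conditions by

$$e_w(x,y)=\Big(\operatorname{dist}^2\big(-A'y,\partial g(x)\big)+\sum_jw_jr_j^2(x)\Big)^{1/2}.$$

We use the error bound which is customary for the proximal method [17]:

$$(6.2)\qquad \operatorname{dist}_w\big((x,y),Z\big)\le K\,e_w(x,y)\qquad\text{whenever } e_w(x,y)\le\rho_0/K .$$

For linear and convex quadratic programs, (6.2) holds for each $w$ and $\rho_0$ with some $K$, because polyhedral multifunctions are locally upper Lipschitz [22]. The least such $K$ depends on $w$.

Given $K\ge1$ and $\rho_0>0$, put

$$\Gamma=224L\Lambda^{3/2},\qquad T=\lceil34\,\Gamma K\rceil,\qquad \rho_m=2^{-m}\rho_0 .$$

From $(x^{(m)},y^{(m)})$, perform $T$ steps of § 4 with the objective $\mathcal L(\cdot,y^{(m)})$, with $z_0=x^{(m)}$ and $\rho=\rho_m$. Let $\bar p$ be the mean, over these steps, of the vectors $(p_j\nu_j)_{j\le k}$. If

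$$(6.3)\qquad \bar p\,'(Ax_T-b)\le\Gamma\rho_m^2/T,$$

put $x^{(m+1)}=x_T$ and $y^{(m+1)}=y^{(m)}+\bar p$. Otherwise repeat the cycle. No weights $w$ occur in this description.

THEOREM 6.1. *Suppose that there exists a positive $w\in W$ for which (6.2) holds and $\operatorname{dist}_w((x^{(0)},y^{(0)}),Z)\le\rho_0$. Then, for every such $w$ and all $m$,*

$$\operatorname{dist}_w\big((x^{(m)},y^{(m)}),Z\big)\le2^{-m}\rho_0 .$$

*The passage from $m$ to $m+1$ uses, on the average, $O(KL^{19/2})$ products and $O(KL^{11/2})$ minimizations (4.2).*

*Proof.* 1. Assume the assertion for $m$, write $\rho=\rho_m$, and let $(x^*,y^*)$ be the nearest saddle point. The objective $\mathcal L(\cdot,y^{(m)})$ satisfies (5.5) with $\lambda_j=|y^*_j-y_j^{(m)}|$, and $[\lambda]^*\le\rho$ by (2.2). Thus Theorem 5.1 applies.

2. We show that (6.3) has probability at least $1/2$. In a given step let $\mu=\|M(\bar\omega)\|$, so that $\bar\omega/\mu$ is a positive element of $W$. By (2.2), the Cauchy inequality and Lemma 5.1(i),

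$$([p]^*)^2\le\mu\sum_{\text{live}}\varphi_{j\sigma}^2/\omega_{j\sigma}\le\mu\,(2\tilde E+Q/16).$$

Since $[Ax]\le\|x\|$ for all $x$, we have $\|G\|\le[p]^*$. Hence, by (5.3) and (5.7),

$$\tilde E+Q/4\le E_t+G'(z_t-x^*)\le6\Lambda\rho^2+2\rho[p]^* .$$

Together these give $[p]^*\le4\mu\rho+\rho\sqrt{12\mu\Lambda}$. Lemma 4.1 then gives $\mathbb E[p]^*\le8\Lambda\rho$. So the mean of $[p]^*$ over the $T$ steps is at most $16\Lambda\rho$ with probability at least $1/2$. In that event (6.3) follows from (5.6). This establishes the cost.

3. Let $(\bar x,\bar y)=(x^{(m+1)},y^{(m+1)})$. Let $(x,y)$ be any pair with $g(x)$ finite, at distance $\beta$ from $(\bar x,\bar y)$ in the norm belonging to $w$. By (5.2), (6.3) and (5.6), respectively,

$$\mathcal L(\bar x,y^{(m)})-\mathcal L(x,\bar y)\le2\Lambda\|x-x^{(m)}\|^2/T,$$

$$\mathcal L(\bar x,\bar y)-\mathcal L(\bar x,y^{(m)})\le\Gamma\rho^2/T,$$

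$$\mathcal L(\bar x,y)-\mathcal L(\bar x,\bar y)\le14L\sqrt\Lambda\,\rho\beta/T .$$

Also $\|x-x^{(m)}\|\le\beta+3\rho$, by (5.7). Addition gives

$$(6.4)\qquad \mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le2\Gamma(\rho^2+\beta^2)/T .$$

4. For the purpose of the proof only, let $x$ minimize

$$\mathcal L(x,\bar y)+\frac K2\sum_jw_jr_j^2(x)+\frac1{2K}\|x-\bar x\|^2,$$

and put $y_j=\bar y_j+Kw_j(Ax-b)_j$. Then $(\bar x-x)/K\in\partial g(x)+A'y$. Therefore $e_w(x,y)\le\beta/K$, and

$$\mathcal L(\bar x,y)-\mathcal L(x,y)\ge\frac{\|\bar x-x\|^2}{K},\qquad \mathcal L(x,y)-\mathcal L(x,\bar y)=\frac1K\sum_j\frac{(y_j-\bar y_j)^2}{w_j}.$$

The left side of (6.4) is thus at least $\beta^2/K$. By the choice of $T$, we get $17\beta^2\le\rho^2+\beta^2$, that is, $\beta\le\rho/4$. Now (6.2) applies at $(x,y)$ and places it within $\beta$ of $Z$. Hence $(\bar x,\bar y)$ is within $2\beta\le\rho/2$ of $Z$, which completes the induction.

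**7. Solution of a nonlinear system.** Consider

$$(7.1)\qquad f_j(x)\le0\qquad(j=1,\dots,k),$$

where an equation is written as two inequalities. No convexity is assumed. Let $\hat x$ be a solution near which the $f_j$ are continuously differentiable, with nonzero gradients. Put $a_j(x)=\nabla f_j(x)/\|\nabla f_j(x)\|$, and let $S$ be the set of $j$ with $f_j(\hat x)=0$. We assume that the linearized system

$$(7.2)\qquad a_j(\hat x)'v\le0\qquad(j\in S)$$

has only the solution $v=0$. For equations this is the rank hypothesis of [10, Theorem 5.1]. Let $\kappa$ be the number (2.3) for (7.2).

Given $K\ge\kappa$ and $\rho_0>0$, put

$$\epsilon=\frac1{8K\sqrt k},\qquad T=\lceil80KL\sqrt\Lambda\,\rceil,\qquad\rho_m=2^{-m}\rho_0 .$$

With $x=x^{(m)}$, form the linear inequalities in $y$

$$(7.3)\qquad a_j(x)'(y-x)+\frac{f_j(x)}{\|\nabla f_j(x)\|}\le\epsilon\rho_m\qquad(j=1,\dots,k).$$

Let $x^{(m+1)}$ be the result of $T$ steps of § 4 for (7.3), with $g=0$, $z_0=x^{(m)}$ and $\rho=\rho_m$.

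THEOREM 7.1. *Under these assumptions there is a $\bar\rho>0$ such that, if $\|x^{(0)}-\hat x\|\le\rho_0\le\bar\rho$, then*

$$\|x^{(m)}-\hat x\|\le2^{-m}\rho_0\qquad\text{for all }m.$$

*Each cycle uses one evaluation of the functions and their gradients, and an expected number $O(KL^{13/2})$ of products with the Jacobian or its transpose.*

*Proof.* 1. Write $x=x^{(m)}$ and $\rho=\rho_m$, and suppose that $\|x-\hat x\|\le\rho$. Uniformly for $\|y-\hat x\|\le2\rho$, the left side of (7.3) equals

$$a_j(\hat x)'(y-\hat x)+\frac{f_j(\hat x)}{\|\nabla f_j(x)\|}+o(\rho).$$

Choose $\bar\rho$ so small that the error term is at most $\epsilon\rho$ in absolute value. Then $\hat x$ satisfies (7.3). By Theorem 5.1, the point $y=x^{(m+1)}$ has $\|y-\hat x\|\le2\rho$, and its residuals in (7.3) satisfy $[r(y)]\le14L\sqrt\Lambda\,\rho/T$. For $j\in S$, moreover,

$$\max\{0,\ a_j(\hat x)'(y-\hat x)\}\le r_j(y)+2\epsilon\rho .$$

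2. Let $w$ be admissible for (7.2), and extend it by zeros. Since $w_j\le1$ and the $a_j$ are continuous, $w/2$ is admissible for (7.3) if $\bar\rho$ is small enough, independently of $w$. Hence, by (2.3) for the system (7.2),

$$\|y-\hat x\|\le\kappa\big(\sqrt2\,[r(y)]+2\epsilon\rho\sqrt k\big)\le\rho/4+\rho/4 .$$

The theorem follows by induction.

NOTE 7.1. For a system of equations, let $c$ be the ratio of the extreme singular values of the weighted, normalized Jacobian at $\hat x$. With its best constant factor, the method of [10] has the limiting ratio $(c^2-1)/(c^2+1)$, which corresponds to about $c^2$ steps per digit. In Theorem 7.1 we have $\kappa\le c$ for every choice of the weights.
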